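\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Sf}{\mathcal{S}_f}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\boldsymbol{1}_{[#1]}}
\newcommand{\Pb}{\bar{\Phi}}

\title{Minimax Tensor Recovery from Multi-Level Quantized Measurements for Every Quantizer and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings, images and sensor readings are often recorded on a few levels, while the underlying values form a low-rank tensor. Wang, Wang and Xiong bounded the error of recovering such a tensor in terms of the steepness and the curvature of the log-likelihood. When the noise is small, this bound and its successors are exponentially far from the known lower bounds. This paper determines how the best possible error depends on the quantizer and the noise. For every quantizer and every log-concave noise density, we construct an estimator whose error is bounded by a Hellinger modulus of the scalar quantization channel. The bound holds for every rank and sampling rate, with no logarithm of the dimensions. For a fixed tensor order, a lower bound matches it up to a constant if the number of levels is bounded or the sampling rate is at most one half. For Gaussian noise and full observations we find the minimax error in closed form, up to constants that depend only on the order. The formula depends on the quantizer through a single number, and it identifies the best noise level and the best bin boundaries.
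\end{abstract}

\section{Introduction}
A rating scale or a low-resolution sensor reports only the bin that contains a noisy value. If the values form a low-rank array, they can be estimated far more finely than the bin width, because the noise moves some of them across the boundaries. Too little noise hides the position of a value inside its bin, and too much noise masks it. The designer of such a system needs to know how the attainable accuracy depends on the bins and on the noise.

For matrices, \cite{DPBW14} treats one-bit measurements and shows that small noise makes recovery harder, and \cite{Bhaskar16,GWWC18} treat several levels. Ref.~\cite{GPY19} studies one-bit tensors. The starting point of this paper is the main theorem of Wang, Wang and Xiong \cite[Theorem 1]{WWX19}. For a fully observed $n\times\dots\times n$ tensor of order $K$ and CP rank $r$, it bounds the root mean squared error of constrained maximum likelihood by
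\begin{equation}\label{old}
O\Big(\frac{L_\alpha}{\gamma_\alpha}\, r\sqrt{\frac{K\log K}{n^{K-1}}}\Big).
\end{equation}
Here $L_\alpha$ is the largest slope and $\gamma_\alpha$ the smallest curvature of the log-likelihood of one entry. The same ratio appears, with $r^{(K-1)/2}$ in place of $r$, in \cite{WL20} for binary tensors and in \cite{LW20} for ordinal tensors of low Tucker rank. The lower bounds in these two papers match the power of $n$ but not the dependence on the channel. For Gaussian noise of standard deviation $\sigma$, the gap in \cite{WL20} is exponential in $1/\sigma^2$.

The dependence on the rank is now understood up to logarithmic factors. Ref.~\cite{ZK23} gives nearly optimal covering numbers for tensors of low CP rank. Ref.~\cite{CBWW26} bounds a Hellinger-type loss linearly in the rank, with logarithms and a worst-case Kullback--Leibler divergence as factors. For exponential families, \cite{BC20} gives Hellinger bounds that are uniform over the family and lose a logarithm, and \cite{LYN25} gives exact rates for a fixed smooth nonsingular family. To our knowledge, no earlier result determines the Frobenius error uniformly over multi-level quantizers and noise levels.

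This paper gives such a result. We show that the minimax error is governed by one scalar function $U$, evaluated at the number of parameters per observation (Theorems \ref{thm1} and \ref{thm2}). The upper bound always improves \eqref{old} by at least the order $\sqrt r$. The further gain can be exponential in $1/\sigma^2$, and the bound remains informative when $L_\alpha/\gamma_\alpha$ is infinite. For Gaussian noise we evaluate the minimax error explicitly (Theorem \ref{thm3}).

Several ingredients are borrowed. Hellinger moduli were used for scalar functionals in \cite{DL91}. The min-max form of our estimator is that of $\rho$-estimation \cite{BBS17}, and our scalar tests rest on monotone likelihood ratios \cite{KR56} and Le Cam's triangular discrimination \cite{LeCam86}. The analysis uses Ossiander's chaining with truncation \cite{Oss87} and Fekete points, which are applied on algebraic varieties in \cite{AP21}. Two steps are specific to this paper. We rescale and average the scalar tests so that their strength is set by Euclidean distance, however uneven the channel is. We also prove a counting lemma for low-rank tensors, which replaces the bracketing numbers in Ossiander's argument and avoids a logarithmic loss.

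Section \ref{sec:prob} describes the model. Section \ref{sec:main} presents the estimator and the general bounds. Section \ref{sec:probit} treats Gaussian noise, and Section \ref{sec:concl} lists what remains open. The Appendix contains the lemmas and proofs.

\subsection{Notation and preliminaries}
Tensors lie in $\R^{n_1\times\dots\times n_K}$ with $K\ge2$, and one letter $i$ denotes an index $(i_1,\dots,i_K)$. We put $N=n_1\cdots n_K$, $n=\max_k n_k$ and $[W]=\{1,\dots,W\}$. The Frobenius and entrywise maximum norms are $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The set $\Cr_r$ of tensors of rank at most $r$ consists of the sums of $r$ outer products $a_1\circ\dots\circ a_K$. Every tensor has rank at most $N/n$, so we assume $1\le r\le N/n$. We write
\[
D=4r(n_1+\dots+n_K)\log(eK),\qquad\text{so that}\qquad rn\le D\le 4rnK\log(eK).
\]
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

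The Hellinger distance $h$ between probability vectors $P$ and $P'$ is given by $h^2=\frac12\sum_l(\sqrt{P_l}-\sqrt{P'_l})^2\le1$. We use the following standard facts \cite{LeCam86,Tsy09}. Merging outcomes does not increase $h$. The affinity $1-h^2$ is multiplicative over independent observations. The total variation distance lies between $h^2$ and $\sqrt2h$. Finally, $\sum_l\min(P_l,P'_l)\ge(1-h^2)^2/2$.

\section{Problem formulation}\label{sec:prob}
We use the model of \cite{WWX19}. For a given $\alpha>0$, the unknown tensor $\X^*$ belongs to
\[
\Sf=\{\X\in\Cr_r:\|\X\|_\infty\le\alpha\}.
\]
A quantizer with $W\ge2$ levels has boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_W=\infty$, and $Q(x)=l$ if $\omega_{l-1}<x\le\omega_l$. The measurements are
\[
\Y_i=Q(\X^*_i+\Nn_i),
\]
where the $\Nn_i$ are independent with distribution function $\Phi$. The boundaries and $\Phi$ are known. An entry with value $x$ is reported as level $l$ with probability
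\[
f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).
\]
We observe $\Y_i$ for $i\in\Omega$, where $\Omega$ contains each index with probability $p\in(0,1]$, independently of everything else. Theorem 1 of \cite{WWX19} concerns $p=1$. The quantity of interest is the minimax error
\[
\Err=\inf_{\hat\X}\sup_{\X^*\in\Sf}\Big(\E\|\hat\X-\X^*\|_F^2/N\Big)^{1/2}.
\]

Our only assumption on the channel is that it has monotone likelihood ratios:
\begin{equation}\label{mlr}
f_l(t)f_{l'}(s)\le f_l(s)f_{l'}(t)\qquad\text{for all } l<l' \text{ and } -\alpha\le s<t\le\alpha.
\end{equation}
This holds for every quantizer if the noise has a log-concave density $\varrho$. Indeed, $\varrho(y-t)\varrho(y'-s)\le\varrho(y-s)\varrho(y'-t)$ for $y<y'$, and we integrate $y$ over bin $l$ and $y'$ over bin $l'$. The probit and logistic models of \cite{WWX19} are thus covered, as are Laplace and uniform noise. Condition \eqref{mlr} also holds when there is no noise, and for every $\Phi$ when $W=2$.

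\section{Optimal tensor recovery from quantized measurements}\label{sec:main}
Let $h(s,t)$ be the Hellinger distance between $(f_l(s))_{l\in[W]}$ and $(f_l(t))_{l\in[W]}$. Define
\begin{equation}\label{U}
\tau=\frac{rn}{pN},\qquad U(\tau)=\sup_{-\alpha\le s<t\le\alpha}(t-s)\min\Big\{1,\frac{\sqrt\tau}{h(s,t)}\Big\},
\end{equation}
where the minimum is $1$ if $h(s,t)=0$. If $h^2(s,t)\le\tau$, then $1/\tau$ measurements cannot reliably distinguish $s$ from $t$. If $h^2(s,t)>\tau$, the two values can still be confused on a fraction $\tau/h^2(s,t)$ of the entries. The function $U$ records the worst resulting error. Taking $t=-s=\alpha$ gives
\begin{equation}\label{Urange}
2\alpha\min(1,\sqrt\tau)\le U(\tau)\le2\alpha .
\end{equation}

The estimator is built from tests between scalar values. For $s<t$ let
\[
g_{s,t}(l)=\frac{f_l(t)-f_l(s)}{f_l(t)+f_l(s)},\qquad \Lambda(s,t)=\sum_{l}\big(f_l(t)-f_l(s)\big)g_{s,t}(l)\ge2h^2(s,t).
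\]
By \eqref{mlr}, $g_{s,t}$ is nondecreasing on the levels where the denominator is positive. At any other level we give it its value at the nearest such level below, or $-1$ if there is none. Put $\epsilon=U(\tau)$ and $b=\epsilon^2/(p\tau)$. The definition of $U$ implies
\begin{equation}\label{sep}
h(s,t)\ge\sqrt\tau\,(t-s)/\epsilon\qquad\text{whenever } t-s>\epsilon.
\end{equation}
We rescale the tests by setting
\begin{equation}\label{psi}
\psi_{s,t}=\frac{(t-s)^2}{p\,b\,\Lambda(s,t)}\,g_{s,t}\quad\text{if } t-s>\epsilon,\qquad \psi_{s,t}=0\quad\text{otherwise}.
\end{equation}
To compare two values $u<v$, we average over all subintervals of $[u,v]$:
\begin{equation}\label{phi}
\phi_{u,v}(l)=\frac1{(v-u)^2}\iint_{u<s<t<v}\psi_{s,t}(l)\,ds\,dt,\qquad \phi_{v,u}=-\phi_{u,v},\qquad\phi_{u,u}=0.
\end{equation}
The evidence for $\X'$ against $\X$ is $T(\X,\X')=\sum_{i\in\Omega}\phi_{\X_i,\X'_i}(\Y_i)$. Our estimator is any $\hat\X\in\Sf$ such that
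\begin{equation}\label{est}
\sup_{\X'\in\Sf}T(\hat\X,\X')\le\inf_{\X\in\Sf}\sup_{\X'\in\Sf}T(\X,\X')+1 .
\end{equation}
It exists although $\Sf$ need not be closed. It is measurable because the data take finitely many values.

\begin{theorem}\label{thm1}
Suppose that \eqref{mlr} holds. For every $p\in(0,1]$, $\X^*\in\Sf$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{main}
\frac{\|\hat\X-\X^*\|_F}{\sqrt N}\le C\,U(\tau)\sqrt{\frac{D+\log(1/\delta)}{rn}} .
\end{equation}
In particular, $\Err\le C\sqrt{K\log K}\;U(\tau)$.
\end{theorem}

\begin{theorem}\label{thm2}
For every $\Phi$ and every quantizer,
\begin{equation}\label{pair}
\Err\ge2^{-7}(t-s)\min\Big\{1,\frac{\sqrt\tau}{h(s,t)}\Big\}\qquad\text{if } -\alpha\le s<t\le\alpha\text{ and } p\,h^2(s,t)\le\tfrac12 .
\end{equation}
Moreover, $\Err\ge c\,U(\tau)$ if $p\le1/2$, and $\Err\ge c\,U(\tau)/W$ for every $p\le1$.
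\end{theorem}

For fixed $K$ and $p\le1/2$, the minimax error under \eqref{mlr} therefore has order $U(\tau)$, uniformly in the dimensions, the rank, $\alpha$, $p$, $W$, the boundaries and the noise. For $p>1/2$ the same holds for each fixed $W$. The factor $W$ cannot be dropped from Theorem \ref{thm2}. With no noise, $p=1$ and $W$ equal bins on $[-\alpha,\alpha]$, the bin midpoints have error at most $\alpha/W$, while $U(1)=2\alpha$.

\paragraph{Enhancement over the bound for maximum likelihood.}
The constants in \eqref{old} are
\[
L_\alpha=\max_{l}\sup_{|x|\le2\alpha}|(\log f_l)'(x)|,\qquad \gamma_\alpha=\min_l\inf_{|x|\le2\alpha}(-\log f_l)''(x).
\]

\begin{prop}\label{prop}
Suppose that each $f_l$ is positive and twice differentiable on $[-2\alpha,2\alpha]$, and that $\gamma_\alpha>0$. Then $U(\tau)\le3(L_\alpha/\gamma_\alpha)\sqrt\tau$, so the right-hand side of \eqref{main} is at most
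\begin{equation}\label{regular}
C\,\frac{L_\alpha}{\gamma_\alpha}\sqrt{\frac{D+\log(1/\delta)}{pN}} .
\end{equation}
If $p=1$, then with probability at least $1-\delta$ every maximizer of the likelihood over $\Sf$ also has error at most \eqref{regular}, whether or not \eqref{mlr} holds.
\end{prop}

Thus $r$ in \eqref{old} can always be replaced by $\sqrt r$. This is the easier part of the improvement. The main gain is the replacement of $(L_\alpha/\gamma_\alpha)\sqrt\tau$ by $U(\tau)$, which Section \ref{sec:probit} quantifies.

\paragraph{Dependence on the quantizer.}
It is noted in \cite{WWX19} that \eqref{old} is not monotone in $W$. Inserting a boundary cannot decrease $h$, so it never increases $U$. No smoothness is needed either. Without noise, $h$ is $0$ inside a bin and $1$ across bins. Then $U(\tau)=\max\{w,2\alpha\min(1,\sqrt\tau)\}$, where $w$ is the length of the longest intersection of a bin with $[-\alpha,\alpha]$.

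\paragraph{The matrix case.}
For $K=2$ the factor $\sqrt{K\log K}$ is an absolute constant. Theorems \ref{thm1} and \ref{thm2} then determine, up to absolute constants, the minimax error of rank-$r$ matrix completion at any rate $p\le1/2$, for every multi-level quantizer and every log-concave noise density.

\section{Recovery error in the probit model}\label{sec:probit}
Let the noise be Gaussian with mean $0$ and standard deviation $\sigma$, and let $\Pb$ be the upper tail of the standard normal distribution. The quantizer enters only through the largest distance from a feasible value to its nearest boundary,
\[
\beta=\max_{|x|\le\alpha}\ \min_{l\in[W-1]}|x-\omega_l| .
\]
Put
\begin{equation}\label{UG}
\lambda=\max(1,\beta/\sigma),\qquad q=\Pb(\lambda),\qquad U_G=\frac{\sigma}{\lambda}\log\Big(1+\sqrt{\tau/q}\Big).
\end{equation}

\begin{theorem}\label{thm3}
In the probit model with $p=1$, for all dimensions and all $r$, $\alpha$, $\sigma$, $W$ and boundaries,
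\[
c\min(\alpha,U_G)\le\Err\le C\sqrt{K\log K}\,\min(\alpha,U_G).
\]
For $p\le1/2$ the same bounds hold with $U_G+\alpha\sqrt\tau$ in place of $U_G$.
\end{theorem}

In the following comments $p=1$ and $K$ is fixed.

\paragraph{Three noise regimes.}
If $\sigma\ge\beta$, then $U_G$ has order $\sigma\sqrt\tau$ and quantization costs only a constant factor. If $\sigma<\beta$ and $q\ge\tau$, the order is $(\sigma/\lambda)\sqrt{\tau/q}$. If $\sigma<\beta$ and $q<\tau$, the order is $(\sigma/\lambda)\log(e\tau/q)$, and $U_G\to\beta/4$ as $\sigma\to0$. So the minimax error first falls and then rises as the noise grows. This agrees with the shape seen in the simulations of \cite{WWX19}.

\paragraph{Enhancement over the existing bounds.}
If $\sigma<\beta$, then
\begin{equation}\label{ratio}
L_\alpha/\gamma_\alpha\ge\sigma/(24\lambda q),
\end{equation}
as shown after Lemma \ref{lem4}. Hence $U_G$ is smaller than $(L_\alpha/\gamma_\alpha)\sqrt\tau$ by a factor of at least $c/\sqrt q\ge c\,e^{\beta^2/(4\sigma^2)}$. In the middle regime, $U_G$ also exceeds the rate $\sigma\sqrt\tau$ in the lower bound of \cite{WL20} by a factor of order $1/(\lambda\sqrt q)$. Neither earlier bound has the correct exponent.

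\paragraph{The best quantizer.}
We have $U_G\ge\max(\sigma,\beta)\sqrt\tau/4$ by \eqref{UGrange} below. Also $\beta\ge\alpha/(W-1)$, with equality for $\omega_l=-\alpha+(2l-1)\alpha/(W-1)$. So the smallest error over all $\sigma$ and all $W$-level quantizers has order $\alpha\sqrt\tau/W$, and these boundaries attain it with $\sigma=\beta$. For a given $\sigma$, taking $W=1+\lceil\alpha/\sigma\rceil$ gives the order $\min(\alpha,\sigma\sqrt\tau)$, and more levels cannot improve it.

\section{Conclusion and discussion}\label{sec:concl}
The minimax error of quantized tensor recovery reduces to the scalar optimization \eqref{U}, which has an explicit solution for Gaussian noise. Our upper and lower bounds differ by a factor $\sqrt{K\log K}$. For $p>1/2$ they may also differ by a factor $W$, except in the fully observed probit model. Like Theorem 1 of \cite{WWX19}, our results assume known boundaries and concern the solution of a nonconvex problem. We do not give a polynomial-time algorithm for \eqref{est}. Whether the likelihood maximizer attains $U(\tau)$ is left open.

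\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Supporting lemmas for Theorem 1}
We use the rank only through a dimension count. Let $H(j)$ be the dimension of the space of functions on $\Cr_{4r}$ given by polynomials of degree at most $j$ in the entries. Each entry is a polynomial of degree $K$ in the $d_0=4r\sum_kn_k$ coordinates of the factors. Hence
\[
H(j)\le\binom{d_0+Kj}{d_0}\le\big(eK(1+j/d_0)\big)^{d_0}.
\]
Since $D=d_0\log(eK)\ge d_0$ and $x\mapsto x\log(1+j/x)$ is increasing,
\begin{equation}\label{hilb}
\log H(j)\le m+m\log(1+j/m)\qquad\text{for all } m\ge D.
\end{equation}

Lemma \ref{lem1} is a covering bound of the type proved in \cite{ZK23}, without the logarithm of the ambient dimension.

\begin{lemma}\label{lem1}
Let $m\ge D$ and $k\ge0$ be integers, and let $\rho>0$. The set $\{z\in\Cr_{2r}:\|z\|_F\le\rho\}$ contains a $2^{-k}\rho$-net with at most $e^{6m(k+1)}$ points.
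\end{lemma}

\begin{IEEEproof}
We may take $\rho=1$. Suppose that the set contains $M=\lfloor e^{6m(k+1)}\rfloor+1$ points $z^1,\dots,z^M$ at mutual distances larger than $2^{-k}$. Let $j=24m(k+1)4^k$ and $P_a(z)=(1-\|z-z^a\|_F^2/4)^{j}$. Then $P_a(z^a)=1$, and $0\le P_a(z^{a'})<e^{-6m(k+1)}$ for $a'\ne a$. The matrix $(P_a(z^{a'}))$ is strictly diagonally dominant, so $M\le H(2j)$. But \eqref{hilb} gives
\[
\log H(2j)\le m+m\log\big(1+48(k+1)4^k\big)\le m(5+3k)<\log M .
\]
Thus a maximal separated subset has fewer than $M$ points, and it is a net.
\end{IEEEproof}

Lemma \ref{lem2} shows that a low-rank tensor of small norm cannot exceed many independent random thresholds. Let $c_0=e^{-12}$.

\begin{lemma}\label{lem2}
Let $V_i\in(0,\infty]$ be independent, with $P(V_i\le v)\le v^2$ for all $v>0$. Let $j\ge D$ be an integer. With probability at least $1-e^{-j}$, every $z\in\Cr_{4r}$ with $\|z\|_F^2\le c_0j$ has fewer than $j$ indices $i$ such that $|z_i|\ge V_i$.
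\end{lemma}

\begin{IEEEproof}
Let $\mathcal B$ be the closure of the set of these $z$. The polynomials of degree at most $j$, restricted to $\mathcal B$, have a basis $P_1,\dots,P_M$ with $M\le H(j)\le e^{2j}$. Choose $w^1,\dots,w^M$ in the compact set $\mathcal B$ to maximize $|\det(P_a(w^{a'}))|$. The maximum is positive, and these Fekete points are not random. By Cramer's rule, their Lagrange basis functions are bounded by $1$ on $\mathcal B$. So every polynomial $F$ of degree at most $j$ satisfies
\[
\sup_{\mathcal B}|F|\le e^{2j}\max_a|F(w^a)|.
\]

Suppose that some $z\in\mathcal B$ has $|z_i|\ge V_i$ on a set $J$ of $j$ indices. Take $F(w)=\prod_{i\in J}w_i/V_i$. Then $\prod_{i\in J}|w^a_i|/V_i\ge e^{-2j}$ for some $a$, and therefore
\[
\Pi_a:=\prod_{\text{all } i}\max\{1,e^6|w_i^a|/V_i\}\ge e^{4j}.
\]
For $x\ge0$ we have $\E\max(1,x/V_i)\le1+\int_1^\infty x^2y^{-2}dy=1+x^2$. By independence, $\E\Pi_a\le\exp(e^{12}\|w^a\|_F^2)\le e^j$ for each $a$. Markov's inequality and a union bound give $P(\max_a\Pi_a\ge e^{4j})\le e^{2j}e^{j}e^{-4j}=e^{-j}$.
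\end{IEEEproof}

Lemma \ref{lem3} is the uniform deviation bound behind all our upper bounds. In case (a), the increments are controlled only through a second moment.

\begin{lemma}\label{lem3}
Let $\xi_i:\R\to\R$ be independent continuous random functions with $\xi_i(0)=0$. Assume one of the following.
\begin{itemize}
\item[(a)] $|\xi_i|\le1$, and $\E\sup_{|v|\le\eta}|\xi_i(u+v)-\xi_i(u)|^2\le\eta^2$ for all $u\in\R$ and $\eta>0$.
\item[(b)] $\xi_i(u)=G(u)Z_i$, where $G$ is a fixed $1$-Lipschitz function and $\E e^{yZ_i}\le e^{y^2/2}$ for all $y\in\R$.
\end{itemize}
Let $m\ge D$ be an integer and $0<\kappa\le1$. With probability at least $1-2e^{-m}$,
\[
S(z):=\sum_i\big(\xi_i(z_i)-\E\xi_i(z_i)\big)\le\kappa\|z\|_F^2+Cm/\kappa\qquad\text{for all } z\in\Cr_{2r}.
\]
\end{lemma}

\begin{IEEEproof}
We first fix $\rho>0$ and prove that, with probability at least $1-e^{-m}$,
\begin{equation}\label{ball}
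S(z)\le C_0(\rho\sqrt m+m)\qquad\text{for all } z\in\Cr_{2r}\text{ with }\|z\|_F\le\rho,
\end{equation}
where $C_0\ge1$ is an absolute constant. For $k\ge0$ put
\[
\rho_k=2^{-k}\rho,\qquad m_k=20m(k+1),\qquad a_k=\rho_k/\sqrt{c_0m_k}.
\]
Then $a_k/3\le a_{k+1}\le a_k/2$, and both $\sum_k\rho_k\sqrt{m_k}$ and $\sum_ka_km_k$ are at most $C\rho\sqrt m$. Let $\mathcal M_0=\{0\}$, and for $k\ge1$ let $\mathcal M_k$ be the net of Lemma \ref{lem1}. For each $z$ fix $z^k\in\mathcal M_k$ with $\|z-z^k\|_F\le\rho_k$. There are at most $e^{18m(k+1)}$ pairs $(z^k,z^{k+1})$, and $\|z^{k+1}-z^k\|_F\le3\rho_k/2$.

In case (b), the increment $S(z^{k+1})-S(z^k)$ of a fixed pair exceeds $3\rho_k\sqrt{m_k}$ with probability at most $e^{-m_k}$. A union bound and a sum over $k$ give \eqref{ball}.

In case (a), let $R_{k,i}=\xi_i(z_i)-\xi_i(z^k_i)$. Let $\Gamma_{k,i}$ be the increment
\[
\xi_i(z_i^{k+1})-\xi_i(z_i^k)=R_{k,i}-R_{k+1,i}
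\]
clipped to $[-2a_k,2a_k]$, and let $E_i=\xi_i(z_i)-\sum_{k\ge0}\Gamma_{k,i}$. Then
\begin{equation}\label{decomp}
S(z)\le\sum_{k\ge0}\sum_i(\Gamma_{k,i}-\E\Gamma_{k,i})+\sum_i\big(|E_i|+\E|E_i|\big).
\end{equation}

\emph{The clipped increments.} The variables $\Gamma_{k,i}$ depend on $z$ only through $(z^k,z^{k+1})$. For a fixed pair they are independent, bounded by $2a_k$, and have total variance at most $9\rho_k^2/4$. By Bernstein's inequality \cite{BLM13} and a union bound, the $k$-th inner sum in \eqref{decomp} is at most $C(\rho_k\sqrt{m_k}+a_km_k)$ for all $z$, except with probability $e^{-2m(k+1)}$.

\emph{The clipping error.} We claim that
\begin{equation}\label{clip}
|E_i|\le\ind{|R_{0,i}|>a_0}+15\sum_{k\ge0}a_k\ind{|R_{k,i}|>a_k}.
\end{equation}
If $|R_{k,i}|\le a_k$ for all $k$, no increment is clipped and $E_i=0$. Otherwise let $k$ be the first index with $|R_{k,i}|>a_k$. If $k=0$, then $|E_i|\le1+4a_0$. If $k\ge1$, the increments with index at most $k-2$ are not clipped. So $E_i=R_{k-1,i}-\sum_{j\ge k-1}\Gamma_{j,i}$, and $|E_i|\le5a_{k-1}\le15a_k$. This proves \eqref{clip}.

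Let $N_k(z)$ be the number of indices with $|R_{k,i}|>a_k$. Chebyshev's inequality gives $\E N_k(z)\le\rho_k^2/a_k^2\le m_k$. To bound $N_k(z)$ uniformly, fix $w\in\mathcal M_k$ and set
\[
V_i=a_k^{-1}\inf\{|v|:|\xi_i(w_i+v)-\xi_i(w_i)|>a_k\},
\]
with $\inf\emptyset=\infty$. These variables are independent and positive. Applying (a) and Chebyshev's inequality with $\eta\downarrow a_kv$ gives $P(V_i\le v)\le v^2$. If $z^k=w$, the tensor $(z-w)/a_k$ lies in $\Cr_{4r}$ and has squared norm at most $c_0m_k$. Moreover, $|R_{k,i}|>a_k$ implies $|z_i-w_i|/a_k\ge V_i$. Lemma \ref{lem2} with $j=m_k$ and a union bound over $w$ show that $N_k(z)<m_k$ for all $z$, except with probability $e^{-2m(k+1)}$.

Outside the exceptional events, the last sum in \eqref{decomp} is at most $2m_0+30\sum_ka_km_k$. These events have total probability at most $2\sum_{k\ge0}e^{-2m(k+1)}\le e^{-m}$. This proves \eqref{ball}.

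\emph{Removing the radius.} Let $A=(2C_0/\kappa)^2$. For $j=1,2,\dots$ apply \eqref{ball} with $jm$ in place of $m$ and with $\rho^2=Ajm$. The total failure probability is at most $2e^{-m}$. If $A(j-1)m\le\|z\|_F^2\le Ajm$, then
\[
S(z)\le2C_0\sqrt A\,jm\le2C_0\sqrt A\,(\|z\|_F^2/A+m)=\kappa\|z\|_F^2+4C_0^2m/\kappa .
\]
\end{IEEEproof}

\subsection{Proof of Theorem 1}
\begin{IEEEproof}
\emph{Step 1: moments of the scalar tests.} We have $\sum_l(f_l(s)+f_l(t))g_{s,t}(l)=0$. Together with the definition of $\Lambda=\Lambda(s,t)$, this gives
\[
\sum_lf_l(t)g_{s,t}(l)=-\sum_lf_l(s)g_{s,t}(l)=\frac\Lambda2,\qquad\sum_l\big(f_l(s)+f_l(t)\big)g_{s,t}(l)^2=\Lambda .
\]
By \eqref{sep} and $\Lambda\ge2h^2$, the coefficient of $g_{s,t}$ in \eqref{psi} is at most $1/2$. Define
\[
A_i^+(s,t)=\ind{i\in\Omega}\,\psi_{s,t}(Q(s+\Nn_i)),\qquad A_i^-(s,t)=-\ind{i\in\Omega}\,\psi_{s,t}(Q(t+\Nn_i)).
\]
It follows that
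\begin{equation}\label{mom}
|A_i^\pm(s,t)|\le1,\qquad\E A_i^\pm(s,t)=-\frac{(t-s)^2}{2b}\ind{t-s>\epsilon},\qquad\E A_i^\pm(s,t)^2\le\frac{(t-s)^2}{b}.
\end{equation}

\emph{Step 2: a dominating process.} Fix $i$ and write $x=\X_i^*$. For $x+y\in[-\alpha,\alpha]$ let $\zeta_i(0)=0$ and
\[
\zeta_i(y)=\frac1{y^2}\iint_{x<s<t<x+y}A_i^+(s,t)\,ds\,dt\quad(y>0),\qquad
\zeta_i(y)=\frac1{y^2}\iint_{x+y<s<t<x}A_i^-(s,t)\,ds\,dt\quad(y<0).
\]
Extend $\zeta_i$ to $\R$ by its values at the two endpoints. The function $\psi_{s,t}\circ Q$ is nondecreasing. So $\psi_{s,t}(\Y_i)\le\psi_{s,t}(Q(s+\Nn_i))$ if $x\le s$, and $\psi_{s,t}(\Y_i)\ge\psi_{s,t}(Q(t+\Nn_i))$ if $x\ge t$. Hence, for every $\X\in\Sf$ and $\Delta=\X-\X^*$,
\begin{equation}\label{dom}
T(\X^*,\X)\le\sum_i\zeta_i(\Delta_i).
\end{equation}
The triangle $0<s<t<|y|$ has area $y^2/2$, and $(t-s)^2$ integrates to $y^4/12$ over it. By \eqref{mom},
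\begin{equation}\label{drift}
\E\zeta_i(\Delta_i)\le-\frac{\Delta_i^2}{24b}+\frac{\epsilon^2}{4b}.
\end{equation}

\emph{Step 3: fluctuations.} The function $\zeta_i$ is bounded by $1$, vanishes on $[-\epsilon,\epsilon]$, and is Lipschitz. On $0<y<\alpha-x$, a version of its derivative is
\begin{equation}\label{deriv}
\zeta_i'(y)=-\frac2{y^3}\iint_{x<s<t<x+y}A_i^+(s,t)\,ds\,dt+\frac1{y^2}\int_x^{x+y}A_i^+(s,x+y)\,ds.
\end{equation}
Minkowski's inequality and \eqref{mom} give
\[
\big(\E\zeta_i'(y)^2\big)^{1/2}\le b^{-1/2}\Big(\frac2{y^3}\cdot\frac{y^3}6+\frac1{y^2}\cdot\frac{y^2}2\Big)\le b^{-1/2}.
\]
The case $y<0$ is symmetric, and the derivative is zero where $\zeta_i$ was extended. Bounding the oscillation by the integral of $|\zeta_i'|$ over $[u-\eta,u+\eta]$, we get
\[
\E\sup_{|v|\le\eta}|\zeta_i(u+v)-\zeta_i(u)|^2\le4\eta^2/b .
\]
So the independent functions $\xi_i(u)=\zeta_i(\sqrt b\,u/2)$ satisfy condition (a) of Lemma \ref{lem3}. Apply that lemma with $\kappa=1/192$ and $m=\lceil D+\log(4/\delta)\rceil$, at $z=2\Delta/\sqrt b\in\Cr_{2r}$. Note that $N\epsilon^2/b=rn\le m$. By \eqref{dom} and \eqref{drift}, with probability at least $1-\delta$,
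\begin{equation}\label{key}
T(\X^*,\X)\le-c\,\|\X-\X^*\|_F^2/b+Cm\qquad\text{for all }\X\in\Sf,
\end{equation}
with $c=1/48$.

\emph{Step 4: conclusion.} On this event $\sup_\X T(\X^*,\X)\le Cm$, so \eqref{est} gives $T(\hat\X,\X^*)\le Cm+1$. Since $T$ is antisymmetric, \eqref{key} at $\X=\hat\X$ yields $\|\hat\X-\X^*\|_F^2\le Cbm$. This is \eqref{main}, because $b/N=\epsilon^2/(rn)$. The estimator does not depend on $\delta$, so integrating the tail gives the bound on $\Err$.
\end{IEEEproof}

\subsection{Proof of Theorem 2}
\begin{IEEEproof}
We use Assouad's method \cite{Tsy09}. Assume $n_1=n$, and fix $s<t$ with $\chi:=p\,h^2(s,t)\le1/2$. Let $B=\min\{N/(rn),1/\chi\}$, so that $B\ge1$.

We first partition $[n_2]\times\dots\times[n_K]$ into product sets with sizes in $[B/2,2B]$. Let $j\ge2$ be the first index with $n_2\cdots n_j\ge B$. Put $M=n_2\cdots n_{j-1}\le B$ and $k=\lfloor B/M\rfloor\in[n_j]$, so that $B/2<Mk\le B$. Cut $[n_j]$ into intervals with lengths in $[k,2k)$. Each part of the partition takes the full range in modes $2,\dots,j-1$, one interval in mode $j$, and one index in each later mode. There are at least $N/(2nB)\ge r/2$ parts. Select $r'=\lceil r/2\rceil$ of them, $J_1,\dots,J_{r'}$.

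Consider the tensors that are constant, with value $s$ or $t$, on each of the $nr'$ blocks $\{i_1\}\times J_a$, and are zero elsewhere. The restriction to $[n]\times J_a$ has rank at most one, so these tensors lie in $\Sf$. Draw $\X^*$ uniformly among them.

One entry, which may be missing, has affinity $1-\chi$ between the values $s$ and $t$. Let $P$ and $P'$ be the laws of the data for two tensors that differ in one block. Their affinity is at least $(1-\chi)^{2B}\ge1/16$, so $\sum\min(P,P')\ge2^{-9}$. For an index $i$ in that block and any estimator,
\[
\tfrac12\E_P(\hat\X_i-s)^2+\tfrac12\E_{P'}(\hat\X_i-t)^2\ge\tfrac14(t-s)^2\sum\min(P,P')\ge2^{-11}(t-s)^2 .
\]
Average over the other blocks, and sum over the at least $nrB/4$ indices in the blocks. This gives
\[
\Err^2\ge2^{-13}(t-s)^2\,\frac{rnB}N=2^{-13}(t-s)^2\min\Big\{1,\frac{\tau}{h^2(s,t)}\Big\},
\]
which implies \eqref{pair}. If $p\le1/2$, all pairs qualify and $\Err\ge2^{-7}U(\tau)$.

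For general $p$, a pair that does not qualify has $h^2>1/2$. It contributes at most $2\alpha\min(1,\sqrt{2\tau})$ to \eqref{U}. Let $x_j=-\alpha+j\alpha/W$ for $0\le j\le2W$. The sequence $Q(x_j+\Nn_i)$ changes value at most $W-1$ times. So for some $j$ it changes between $j-1$ and $j$ with probability at most $1/2$. This probability bounds the total variation distance, whence $h^2(x_{j-1},x_j)\le1/2$. For this pair \eqref{pair} gives $\Err\ge2^{-7}(\alpha/W)\min(1,\sqrt{2\tau})$. Therefore $\Err\ge2^{-8}U(\tau)/W$.
\end{IEEEproof}

\subsection{Proof of Proposition 1}
\begin{IEEEproof}
Write $L=L_\alpha$, $\gamma=\gamma_\alpha$ and $y=\gamma(t-s)^2/8$. Strong concavity of $\log f_l$ gives $\sqrt{f_l(s)f_l(t)}\le e^{-y}f_l(\frac{s+t}2)$. Summing over $l$, we obtain $h^2(s,t)\ge1-e^{-y}\ge y/(1+y)$. Hence
\[
(t-s)^2/h^2(s,t)\le8/\gamma+4\alpha^2 .
\]
The derivative of $\log f_l$ falls by at least $4\alpha\gamma$ across $[-2\alpha,2\alpha]$, so $2\alpha\le L/\gamma$. Since $\sum_lf_l''=0$, the Fisher information $I(x)=\sum_lf_l'(x)^2/f_l(x)$ satisfies
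\begin{equation}\label{fisher}
\gamma\le\sum_lf_l(x)(-\log f_l)''(x)=I(x)\le L^2 .
\end{equation}
Thus $8/\gamma+4\alpha^2\le9L^2/\gamma^2$, which proves the bound on $U$.

Now let $p=1$ and $Z_i=(\log f_{\Y_i})'(\X_i^*)/L$. These variables are independent, centered and bounded by $1$, so $\E e^{yZ_i}\le e^{y^2/2}$ for all $y$. Suppose that $\X\in\Sf$ has likelihood at least that of $\X^*$, and put $z=\gamma(\X-\X^*)/L$. Strong concavity gives $\|z\|_F^2/2\le\sum_iZ_iz_i$. Lemma \ref{lem3}(b), with $G(u)=u$, $\kappa=1/4$ and $m=\lceil D+\log(2/\delta)\rceil$, yields $\|z\|_F^2\le Cm$ with probability at least $1-\delta$.
\end{IEEEproof}

\subsection{Supporting lemma for Theorem 3}
By rescaling we take $\sigma=1$ from now on. Let $\nu$ be a standard normal variable with density $\varphi$. Komatsu's inequalities for the Mills ratio \cite{IM65} imply
\begin{equation}\label{mills}
(1+z)/2\le\varphi(z)/\Pb(z)\le1+z\qquad(z\ge0).
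\end{equation}
We have $\lambda^2/2\le\log(1/q)\le\log2+\lambda+\lambda^2/2$, where the upper bound follows by integrating \eqref{mills}. For $\tau\le1$, concavity gives $\log(1+\sqrt{\tau/q})\ge\sqrt\tau\log(1+q^{-1/2})$. Hence
\begin{equation}\label{UGrange}
\lambda\sqrt\tau/4\le U_G\le2\lambda\qquad(\tau\le1).
\end{equation}

Lemma \ref{lem4} estimates $h$ from both sides. Let $c_1=1/2500$.

\begin{lemma}\label{lem4}
(i) Let $-\alpha\le s<t\le\alpha$ and $d=t-s$. If $d\le12\lambda$, then $h(s,t)\ge\sqrt q\,(e^{c_1\lambda d}-1)$. If $d>12\lambda$, then $h(s,t)\ge1/3$.

(ii) If $\tau\le1$, there are $s<t$ in $[-\alpha,\alpha]$ with $t-s=\min(\alpha,U_G/4)$ and $h^2(s,t)\le\tau/2$.
\end{lemma}

\begin{IEEEproof}
(i) Some boundary $\omega$ lies within $\lambda$ of $(s+t)/2$. Merge the levels on each side of $\omega$. The resulting bit equals one with probability $\Pb(\omega-x)=\sin^2\theta(x)$, where $\theta(x)\in(0,\pi/2)$. If $d>12\lambda$, then $s\le\omega-5$ and $t\ge\omega+5$. The two probabilities then differ by at least $1/2$, so $h\ge1/3$.

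Let $d\le12\lambda$. We have $h^2(s,t)\ge1-\cos(\theta(t)-\theta(s))$, and therefore $h(s,t)\ge\frac2\pi(\theta(t)-\theta(s))$. With $z=|\omega-x|$, \eqref{mills} gives
\[
\theta'(x)=\frac{\varphi(z)}{2\sqrt{\Pb(z)(1-\Pb(z))}}\ge\frac{1+z}4\sqrt{\Pb(z)} .
\]
For $z\le\lambda$, integrating \eqref{mills} gives $\Pb(z)\ge q\,e^{\lambda(\lambda-z)/4}$. Also $\lambda/(1+z)\le1+\lambda-z\le16e^{\lambda(\lambda-z)/16}$. Thus
\[
\theta'(x)\ge\tfrac1{64}\lambda\sqrt q\,e^{\lambda(\lambda-z)/16}\qquad(z\le\lambda).
\]
Move from $(s+t)/2$ in the direction of $\omega$ by a distance $u\le d/24\le\lambda/2$, in either direction if the two coincide. The point reached lies in $[s,t]$ and has $z\le\lambda-u$. Integrating over $u$ yields
\[
h(s,t)\ge\frac{\sqrt q}{2\pi}\big(e^{\lambda d/384}-1\big)\ge\sqrt q\,\big(e^{c_1\lambda d}-1\big).
\]
The last step uses $a(e^y-1)\ge e^{ay}-1$ for $0\le a\le1$.

(ii) Put $d=\min(\alpha,U_G/4)$. If $\beta\le1$, then $\lambda=1$ and $d\le\frac14\sqrt{\tau/\Pb(1)}\le\sqrt\tau$. Comparison with unquantized Gaussian observations gives $h^2(0,d)\le1-e^{-d^2/8}\le\tau/2$.

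Let $\beta>1$, so that $\lambda=\beta$, and let $x_0$ attain the maximum that defines $\beta$. If $|x-x_0|=u\le\lambda/2$, every boundary is at distance at least $z=\lambda-u\ge1/2$ from $x$. By \eqref{mills},
\[
\mu:=\E\,\nu^2\ind{|\nu|\ge z}=2\big(z\varphi(z)+\Pb(z)\big)\le6\lambda^2\Pb(z)\le6\lambda^2q\,e^{2\lambda u}.
\]
We have $f_l'(x)=\E\,\nu\ind{Q(x+\nu)=l}$. By the Cauchy--Schwarz inequality, the bins that do not contain $x$ contribute at most $\mu$ to $I(x)$ in total. For the bin that contains $x$, we have $f_l'(x)=-\E\,\nu\ind{Q(x+\nu)\ne l}$. So $f_l'(x)^2\le\mu$, while $f_l(x)\ge P(|\nu|<1/2)\ge1/3$. Therefore
\begin{equation}\label{Ibound}
I(x)\le4\mu\le24\lambda^2q\,e^{2\lambda u}.
\end{equation}
Since $d\le\alpha$, one of the points $x_0\pm d$ lies in $[-\alpha,\alpha]$. Let $s<t$ be this point and $x_0$, in increasing order. By \eqref{UGrange}, $d\le\lambda/2$. The curve $x\mapsto(\sqrt{f_l(x)})_l$ has speed $\sqrt{I(x)}/2$, so
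\[
\sqrt2\,h(s,t)\le\tfrac52\sqrt q\,(e^{\lambda d}-1)\le\sqrt q\,(e^{4\lambda d}-1)\le\sqrt q\,(e^{\lambda U_G}-1)=\sqrt\tau .
\]
\end{IEEEproof}

This proof also gives \eqref{ratio}. For $\beta>1$, \eqref{fisher} and \eqref{Ibound} show that $\gamma_\alpha\le I(x_0)\le24\lambda^2q$. For a bin $l$ that does not contain $x_0$, the value $(\log f_l)'(x_0)$ is the conditional mean of $\nu$ on an interval at distance at least $\lambda$ from $0$. Hence $L_\alpha\ge\lambda$.

\subsection{Proof of Theorem 3}
\begin{IEEEproof}
In this proof put $\epsilon=U_G/c_1$. The function $d\mapsto\sqrt q(e^{c_1\lambda d}-1)$ is convex, vanishes at $0$, and equals $\sqrt\tau$ at $d=\epsilon$. By Lemma \ref{lem4}(i),
\begin{equation}\label{sepG}
h(s,t)\ge\sqrt\tau\,(t-s)/\epsilon\qquad\text{whenever }\epsilon<t-s\le12\lambda .
\end{equation}

\emph{The case $p\le1/2$.} By Theorems \ref{thm1} and \ref{thm2}, it suffices to show that $U(\tau)$ has order $\min(\alpha,U_G+\alpha\sqrt\tau)$. For $\tau\ge1$ this follows from \eqref{Urange}. Let $\tau<1$. Pairs with $t-s\le12\lambda$ contribute at most $\epsilon$ to \eqref{U}, by \eqref{sepG}. The other pairs contribute at most $6\alpha\sqrt\tau$, by Lemma \ref{lem4}(i). Conversely, $U(\tau)\ge\min(\alpha,U_G/4)$ by Lemma \ref{lem4}(ii). Combining these facts with \eqref{Urange} proves the claim.

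\emph{The lower bound for $p=1$.} Here $\tau\le1$. Apply \eqref{pair} to the pair in Lemma \ref{lem4}(ii).

\emph{The upper bound for $p=1$.} The zero tensor has error at most $\alpha$, so it remains to attain $C\sqrt{K\log K}\,\epsilon$. Put $b=\epsilon^2/\tau$ and $\ell=\max(\epsilon,12\lambda)$. By \eqref{UGrange}, $b\ge1$. We keep the tests \eqref{psi} for $t-s\le\ell$. For these, \eqref{mom} holds by \eqref{sepG}. For $t-s>\ell$ we use instead
\[
\psi_{s,t}(l)=\frac{t-s}b\Big(\bar\omega_l-\frac{s+t}2\Big),
\]
where $\bar\omega_l$ is $\omega_l$ clipped to $[-\alpha,\alpha]$. The estimator is again defined by \eqref{phi} and \eqref{est}. All the tests are nondecreasing in $l$, so \eqref{dom} still holds.

The interval $[\bar\omega_{l-1},\bar\omega_l]$ has no boundary in its interior, so its length is at most $2\beta$. If $|x|\le\alpha$ and $l=Q(x+\Nn_i)$, this interval contains the clipped value of $x+\Nn_i$. Hence $|\bar\omega_l-x|\le|\Nn_i|+2\beta$. Let $Z_i=|\Nn_i|-\E|\Nn_i|$. For $t-s>\ell$ we have $\E|\Nn_i|+2\beta\le3\lambda\le(t-s)/4$, and so
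\[
A_i^\pm(s,t)\le\frac{t-s}b\Big(|\Nn_i|+2\beta-\frac{t-s}2\Big)\le\frac{t-s}bZ_i-\frac{(t-s)^2}{4b}.
\]
Let $\zeta_i^0$ be the part of $\zeta_i$ that comes from the pairs with $t-s\le\ell$. Let
\[
G_0(y)=\frac1{y^2}\iint_{0<s<t<|y|}(t-s)\ind{t-s>\ell}\,ds\,dt,\qquad G_0(0)=0.
\]
Every pair with $t-s>\epsilon$ now contributes a drift of at most $-(t-s)^2/(4b)$. As in \eqref{drift}, we obtain
\[
T(\X^*,\X)\le\sum_i\big(\zeta_i^0(\Delta_i)-\E\zeta_i^0(\Delta_i)\big)+\frac1b\sum_iG_0(\Delta_i)Z_i-\frac{\|\Delta\|_F^2}{48b}+\frac{N\epsilon^2}{8b}.
\]
The first sum satisfies condition (a) of Lemma \ref{lem3} at $z=2\Delta/\sqrt b$, as in Step 3 of the proof of Theorem \ref{thm1}. For the second sum, the computation in \eqref{deriv} shows that $G_0$ is $1$-Lipschitz. Since $b\ge1$, so is $G(u)=G_0(\sqrt b\,u/2)/b$. Gaussian concentration for Lipschitz functions \cite{BLM13} gives $\E e^{yZ_i}\le e^{y^2/2}$, so condition (b) holds.

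Apply Lemma \ref{lem3} to both sums with $\kappa=1/768$ and $m=\lceil D+\log(4/\delta)\rceil$. This gives \eqref{key} with $c=1/96$, with probability at least $1-\delta$. Step 4 of the proof of Theorem \ref{thm1} then yields $\Err\le C\sqrt{K\log K}\,\epsilon$.
\end{IEEEproof}

\end{document}
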